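# A Bounded Number of Choke Points Explains the Rank of Most Small Covariance Submatrices

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In an acyclic linear structural equation model, the generic rank of a covariance submatrix is determined by choke points, which vary with the submatrix. We show that one small set of nodes serves for most submatrices. If $k$ rows and $k$ columns are drawn independently, from any distributions on the measured variables, then some fixed set of $O(k^9\varepsilon^{-1}\log^2(2/\varepsilon))$ nodes explains the rank with probability at least $1-\varepsilon$. The bound does not depend on the graph or on the number of measured or latent variables, and its dependence on $\varepsilon$ is optimal.

Consequently a factor model with that many factors and with correlated errors reproduces the generic ranks of all but a proportion $\varepsilon$ of the $k\times k$ cross-covariance matrices. This yields a randomized approximation scheme for model search. Given arbitrary outcomes of rank tests on $n$ variables, it finds a model whose expected average loss is within $\varepsilon$ of the best over all acyclic models, with any number of latent variables. For fixed $k$ and $\varepsilon$ it takes time $O(n^2)$.

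## 1 Introduction

A linear structural equation model attaches a variable to each node of a directed graph and writes that variable as a linear combination of its parents plus an error. In this paper the graph is finite and acyclic, the errors are uncorrelated, and the coefficients and the positive error variances are free parameters. Only $n$ of the variables are measured. The others are latent, and there may be any number of them.

Since Spearman (1904), latent variables have been sought through the constraints they place on the ranks of covariance submatrices. The simplest is the vanishing of a tetrad difference,

$$\rho(I_1,J_1)\rho(I_2,J_2)-\rho(I_1,J_2)\rho(I_2,J_1)=0 .$$

Spirtes, Glymour, and Scheines (1993) proved that this holds for all parameter values exactly when the graph has a choke point between $\{I_1,I_2\}$ and $\{J_1,J_2\}$. Shafer, Kogan, and Spirtes (1993) proved that when *all* the tetrad differences between two sets vanish in this way, one choke point serves for all of them. Sullivant, Talaska, and Draisma (2010) proved that the generic rank of any submatrix is the least number of nodes, counted with their sides, that block the treks between its rows and its columns.

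These theorems do not say how the choke points of different submatrices are related when some constraints hold and others fail. The closest results I know are the cut-covering theorems of Kratsch and Wahlström (2020) and He, Li, and Wahlström (2021). Applied to treks, the latter gives $O(n^2)$ nodes that suffice for all submatrices. This order can be needed. To see this, split two sets of variables into couples, and give each couple of the first set and each couple of the second their own common latent parent.

We ask how many nodes are needed for *most* submatrices of order $k$. The answer does not depend on $n$.

- For independently drawn rows and columns, $O(k^9\varepsilon^{-1}\log^2(2/\varepsilon))$ nodes explain the rank with probability at least $1-\varepsilon$ (Theorem 2.5). The dependence on $\varepsilon$, including the squared logarithm, is optimal (Theorem 2.6).
- Every acyclic model agrees with a factor model of that size, with correlated errors, on the generic ranks of all but a proportion $\varepsilon$ of the $k\times k$ submatrices with disjoint rows and columns (Theorem 3.3).
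- If a proportion $\delta$ of the tetrad differences between two sets vanish structurally, with structurally nonzero correlations, then one node is a choke point for a proportion at least of order $\delta^2/\log^2(2/\delta)$ (Corollary 3.4). This carries the conclusion of Shafer, Kogan, and Spirtes to every positive density, at the best possible rate.

The question bears on model search. The strategy described by Shafer, Kogan, and Spirtes is to test the constraints, compute those that a candidate model entails, and change the model to bring the two closer. Later methods recover the latent structure under faithfulness and conditions on the graph, such as the presence of enough pure children (Silva et al. 2006, Huang et al. 2022, Dong et al. 2024). Dai et al. (2026) remove the conditions on the graph by using non-Gaussian errors. Theorem 4.2 solves the original fitting problem to within an additive $\varepsilon$, over all acyclic models and for arbitrary test outcomes.

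The scope of these results should be kept in mind. The error is additive, so constraints that make up a negligible proportion of the whole may be lost. The small model reproduces ranks, and we do not claim that it is the true graph or that it reproduces constraints of other kinds. The running time is exponential in a polynomial in $k/\varepsilon$.

## 2 Choke Points for Random Sets of Nodes

We begin with the graph theory. Let $G$ be a directed acyclic graph, and let $\mathbf O$ be a set of $n$ of its nodes, called *measured*. A *trek between $I$ and $J$* is a pair of directed paths with a common first node, one ending at $I$ and the other at $J$. These are its two *sides*. A side may consist of one node, and the sides may intersect.

A *network* is a finite directed acyclic graph with three kinds of vertices: *inputs*, which have no incoming edges, *outputs*, which have no outgoing edges, and *inner vertices*. Inputs and outputs are called *terminals*. Paths in a network are always directed. Given a set $A$ of inputs and a set $B$ of outputs, a *cut for $(A,B)$* is a set of vertices, of any kind, that meets every path from $A$ to $B$. We write $\kappa(A,B)$ for the least size of a cut. By Menger's theorem, it is also the largest number of vertex-disjoint paths from $A$ to $B$.

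Following Sullivant, Talaska, and Draisma, we turn treks into paths by doubling the graph. The network $D(G)$ has

- inner vertices $X^-$ and $X^+$ and an edge $X^-\to X^+$, for each node $X$;
- edges $Y^-\to X^-$ and $X^+\to Y^+$, for each edge $X\to Y$;
- an input $\bar X^-$, an output $\bar X^+$, and edges $\bar X^-\to X^-$ and $X^+\to\bar X^+$, for each measured node $X$.

The paths from $\bar I^-$ to $\bar J^+$ correspond to the treks between $I$ and $J$. Given $\mathbf I,\mathbf J\subseteq\mathbf O$, we identify $\mathbf I$ with its inputs and $\mathbf J$ with its outputs, and set $r_G(\mathbf I,\mathbf J)=\kappa(\mathbf I,\mathbf J)$. A node $X$ is a *choke point* between $\mathbf I$ and $\mathbf J$ if $\{X^-\}$ or $\{X^+\}$ is a cut.

We say that a set $\mathbf K$ of nodes *explains* $(\mathbf I,\mathbf J)$ if some minimum cut has all its inner vertices in $\{X^-,X^+:X\in\mathbf K\}$. In words, we can discard some members of $\mathbf I$ and $\mathbf J$ and block the remaining treks at sides of nodes in $\mathbf K$, using only $r_G(\mathbf I,\mathbf J)$ discards and sides in all.

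The next three lemmas concern an arbitrary network. An inner vertex is *critical* for $(A,B)$ if it lies in every minimum cut. A minimum cut $C$ is a *first cut* if it is the only set of at most $|C|$ vertices that meets every path from $A$ to $C$.

**Lemma 2.1** *Every pair $(A,B)$ has a first cut. If $v$ is critical for $(A,B)$ and $b\in B$, then $v$ lies in a first cut for $(A,B\setminus\{b\})$.*

**Proof** Let $r=\kappa(A,B)$, and fix $r$ disjoint paths from $A$ to $B$. Every minimum cut consists of one vertex from each. Choose a minimum cut $C$ for which the sum of the positions of its vertices along these paths is least. Suppose $C'$ has at most $r$ vertices and meets every path from $A$ to $C$. Then $C'$ is a minimum cut for $(A,B)$, and on each of the fixed paths its vertex comes no later than that of $C$. So $C'=C$.

For the second statement, note that adding $b$ to a cut for $(A,B\setminus\{b\})$ gives a cut for $(A,B)$. So $\kappa(A,B\setminus\{b\})$ is $r-1$ or $r$. If it is $r-1$, take a first cut $C$ for $(A,B\setminus\{b\})$. Then $C\cup\{b\}$ is a minimum cut for $(A,B)$, and hence $v\in C$. If it is $r$, take a first cut $C$ for $(A,B)$. It contains $v$ and is a minimum cut for $(A,B\setminus\{b\})$. It remains a first cut, since the additional condition involves only $A$ and $C$. □

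The next lemma is essentially due to He, Li, and Wahlström (2021), who refined an argument of Kratsch and Wahlström. We prove it in the form we need.

**Lemma 2.2** *Let $S$ be a set of inputs and $S'$ a set of outputs. At most $|S||S'|$ inner vertices lie in first cuts for pairs $(A,B)$ with $A\subseteq S$ and $B\subseteq S'$.*

**Proof** Give each inner vertex $v$ a twin $v^*$ with the same parents and no children. Attach a distinct indeterminate to every edge, and work over the field of rational functions in them. The weight of a path is the product of its edge symbols. For a vertex $u$, let $x_u$ be the vector indexed by $S$ whose $a$-th coordinate is the total weight of the paths from $a$ to $u$. Let $y_u$ be the analogous vector, indexed by $S'$, for paths from $u$ to the outputs.

By the lemma of Lindström (1973), a determinant of such path sums is the signed sum of the weights of the vertex-disjoint path systems joining its row vertices to its column vertices. Distinct systems have distinct monomials, so the determinant is nonzero if there is such a system.

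Let $v$ be an inner vertex in a first cut $C$ for $(A,B)$, and put $r=|C|$. We claim that there are $r+1$ disjoint paths from $A$ to $C\cup\{v^*\}$. Otherwise some set of at most $r$ vertices meets all such paths, and this set must be $C$, because $C$ is a first cut. But among $r$ disjoint paths from $A$ to $B$, one passes through $v$ and through no other vertex of $C$. Redirecting it to $v^*$ gives a path from $A$ to $v^*$ that avoids $C$. This proves the claim.

Hence the vectors $x_u$ for $u\in C\cup\{v^*\}$, restricted to $A$, are linearly independent. Choose a vector $\alpha_v$ supported on $A$ with

$$\alpha_v\cdot x_{v^*}=1,\qquad \alpha_v\cdot x_c=0\quad(c\in C).$$

There are also $r$ disjoint paths from $C$ to $B$. So we can choose $\beta_v$ supported on $B$ with

$$\beta_v\cdot y_v=1,\qquad \beta_v\cdot y_c=0\quad(c\in C\setminus\{v\}).$$

Do this for every vertex $v$ to be counted, and form the square matrix

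$$M_{vu}=(\alpha_v\cdot x_{u^*})(\beta_v\cdot y_u)$$

indexed by these vertices. Its diagonal entries are 1. Its rank is at most $|S||S'|$, since $M_{vu}=(\alpha_v\otimes\beta_v)\cdot(x_{u^*}\otimes y_u)$. It suffices to show that $M_{vu}=0$ when $u\ne v$ and $u$ is not an ancestor of $v$, for then $M$ is triangular in a topological order and hence nonsingular.

Let $A,B,C$ be the sets chosen for $v$. If $u\in C$, then $\beta_v\cdot y_u=0$. If $u\notin C$, then $C$ meets either every path from $A$ to $u$ or every path from $u$ to $B$.

In the first case, $C$ also meets every path from $A$ to $u^*$. Splitting these paths at their last vertex in $C$ expresses $x_{u^*}$, on $A$, as a combination of the $x_c$ with $c\in C$. So $\alpha_v\cdot x_{u^*}=0$.

In the second case, splitting paths at their first vertex in $C$ expresses $y_u$, on $B$, as a combination of the $y_c$ with $c\in C$ a descendant of $u$. These do not include $y_v$, so $\beta_v\cdot y_u=0$. □

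For critical vertices, the count survives when one terminal is left entirely free. The rest of the section rests on this observation.

**Lemma 2.3** *Let $S$ be a set of inputs and $S'$ a set of outputs. At most $2|S||S'|$ vertices are critical for pairs $(A,B)$ such that $A\cup B$ has at most one member outside $S\cup S'$.*

**Proof** If no member is outside, or the outside member is an output, then Lemma 2.1 shows that the critical vertex is among those counted in Lemma 2.2. If the outside member is an input, apply the same argument to the network with its edges reversed. □

Fix $k\ge2$. A *list* is a sequence $T=(T_1,\dots,T_{2k})$ of $k$ inputs followed by $k$ outputs. Repetitions are allowed. A *pair from $T$* consists of a subset of its inputs and a subset of its outputs. In a *random list* the $T_i$ are independent, with arbitrary distributions $\mu_i$. Let $\delta(v)$ be the probability that $v$ is critical for some pair from the random list.

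The following theorem says that, for fixed $k$, only $O(\delta^{-1/2}\log(2/\delta))$ vertices have $\delta(v)\ge\delta$. Its proof counts by means of a random sample, in the manner of Clarkson and Shor (1989). The sample is coupled to each vertex by exponential clocks, as in the Poisson functional representation of Li and El Gamal (2018).

**Theorem 2.4** *Put $h=\ln(4k)$. For every network, every random list, and every integer $L\ge1$, the number of inner vertices with $\delta(v)\ge 8k^44^{-L}$ is at most*

$$n_L=8k^2h^2L\,2^L .$$

**Proof** For each position $i$ and each terminal $x$ with $\mu_i(x)>0$, let $e_i(x)$ be an exponential variable of rate $\mu_i(x)$. Take all these clocks to be independent. For $0\le j<L$, put

$$S_j=\{x: e_i(x)\le h2^j\text{ for some }i\le k\},\qquad S'_j=\{x: e_i(x)\le h2^{L-j}\text{ for some }i>k\}.$$

The sets $S_j$ and $S_j'$ are independent, and $P(e_i(x)\le t)\le t\mu_i(x)$. Hence $E\,|S_j||S'_j|\le k^2h^22^L$.

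Call a vertex *caught* if, for some $j$, it is critical for a pair with at most one member outside $S_j\cup S'_j$. By Lemma 2.3, the expected number of caught vertices is at most $2Lk^2h^22^L=n_L/4$. So it suffices to show that a vertex $v$ with $\delta=\delta(v)\ge8k^44^{-L}$ is caught with probability at least $1/4$.

Let $F$ be the event that $v$ is critical for a pair from the random list, and let $Q$ be the distribution of the list given $F$. Put

$$g_i=\frac{P(F\mid T_1,\dots,T_i)}{P(F\mid T_1,\dots,T_{i-1})}.$$

As a function of $T_i$, this is the density with respect to $\mu_i$ of the conditional distribution of $T_i$ under $Q$. On the support of $Q$ we have

$$Q(T)=\prod_i\mu_i(T_i)\,g_i,\qquad \prod_i g_i=1/\delta .$$

It follows that for any set $U$ of positions,

$$E_Q\prod_{i\in U}g_i=\frac1\delta\sum_{T:\,Q(T)>0}\ \prod_{i\in U}\mu_i(T_i)g_i\prod_{i\notin U}\mu_i(T_i)\le\frac1\delta. \tag{1}$$

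The inequality is obtained by summing over $T_{2k},T_{2k-1},\dots,T_1$ in turn.

Let $s_1\ge s_2$ be the two largest of the numbers $\max(1,g_i)$ with $i\le k$, and let $t_1\ge t_2$ be the two largest with $i>k$. Then $s_1s_2t_1t_2=\prod_{i\in U}g_i$ for some $U$ with at most two positions in each half of the list. There are $(1+k+\binom k2)^2\le k^4$ such sets. By (1), $E_Q\,s_1s_2t_1t_2\le k^4/\delta$. So with $Q$-probability at least $1/2$,

$$(s_2t_1)(s_1t_2)\le 2k^4/\delta\le4^{L-1}. \tag{2}$$

Now we generate a list with distribution $Q$ from the clocks. Given $T_1,\dots,T_{i-1}$, regard $g_i$ as a function of $x=T_i$. Let $T_i$ minimize $e_i(x)/g_i(x)$ among the $x$ with $g_i(x)>0$, and let $w_i$ be the minimum. These ratios are independent exponential variables whose rates $\mu_i(x)g_i(x)$ add to 1. So $T_i$ has the required conditional distribution, and $w_i$ is a standard exponential variable independent of $T_i$ and of the past. Thus $T$ has distribution $Q$, the $w_i$ are independent of $T$, and

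$$e_i(T_i)=g_iw_i .$$

All the $w_i$ are at most $h$ with probability at least $1-2ke^{-h}=1/2$. So with probability at least $1/4$, this event and (2) both occur. We show that $v$ is then caught.

By (2), one of $s_2t_1$ and $s_1t_2$ is at most $2^{L-1}$. Suppose it is $s_2t_1$, and take $j=\lceil\log_2s_2\rceil$. Then $0\le j<L$, $s_2\le2^j$, and $t_1\le2^{L-j}$. So all the outputs of $T$ lie in $S'_j$, and all but at most one of its inputs lie in $S_j$. If instead $s_1t_2\le2^{L-1}$, take $j=\lceil\log_2s_1\rceil$, and the one possible exception is an output. In either case $v$ is caught, because it is critical for a pair from $T$. □

We return to $G$. A sequence of $2k$ measured nodes determines a list in $D(G)$. We say that $\mathbf K$ *explains the list* if it explains every pair from the list.

**Theorem 2.5** *There is an absolute constant $c$ with the following property. Let $k\ge2$ and $0<\varepsilon<1$. For every directed acyclic graph and every random list of $2k$ independently drawn measured nodes, some set of at most*

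$$q(k,\varepsilon)=\lceil c\,k^9\varepsilon^{-1}\log^2(2/\varepsilon)\rceil$$

*nodes explains the list with probability at least $1-\varepsilon$.*

**Proof** For a set $Z$ of inner vertices of $D=D(G)$, let $D_Z$ be the network whose vertices are the terminals and the members of $Z$. It has an edge $u\to w$ when $D$ has a path of positive length from $u$ to $w$ with no interior vertex in $Z$. A set of vertices of $D_Z$ is a cut in $D_Z$ exactly when it is a cut in $D$. Write $\kappa_Z$ for the least size of such a cut. Then

$$\kappa_{Z\setminus\{v\}}(A,B)=\kappa_Z(A,B)$$

unless $v$ is critical for $(A,B)$ in $D_Z$.

Fix $L_0\ge1$. Start with all the inner vertices in $Z$, and remove them one at a time until $|Z|\le n_{L_0}$. At a step with $n_L<|Z|\le n_{L+1}$, apply Theorem 2.4 to the current network $D_Z$, and remove a vertex with $\delta(v)<8k^44^{-L}$ in that network. There are at most $n_{L+1}$ steps for each $L$. So the probability that some step changes $\kappa_Z$ for some pair from the random list is at most

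$$\sum_{L\ge L_0}n_{L+1}\,8k^44^{-L}=128k^6h^2\sum_{L\ge L_0}(L+1)2^{-L}=256k^6h^2(L_0+2)2^{-L_0}.$$

Take the least $L_0$ that makes this at most $\varepsilon$. Then $L_0=O(\log(k/\varepsilon))$, and by minimality $2^{L_0}\le512k^6h^2(L_0+1)/\varepsilon$. The final set $Z$ therefore has size at most

$$n_{L_0}\le4096\,k^8h^4L_0(L_0+1)/\varepsilon=O\big(k^9\varepsilon^{-1}\log^2(2/\varepsilon)\big).$$

Let $\mathbf K$ consist of the nodes $X$ with $X^-$ or $X^+$ in $Z$. □

**Theorem 2.6** *For every $k\ge2$ and all sufficiently small $\varepsilon$, there are a graph and a random list for which the conclusion of Theorem 2.5 requires at least $c'\varepsilon^{-1}\log^2(1/\varepsilon)$ nodes. Here $c'>0$ is an absolute constant.*

**Proof** We may take $k=2$, since further positions can be filled by isolated measured nodes. Let $G$ be the butterfly graph of depth $d$. Its nodes are the pairs $(l,w)$ with $0\le l\le d$ and $w\in\{0,1\}^d$. There is an edge $(l-1,w)\to(l,w')$ when $w$ and $w'$ agree outside coordinate $l$. Draw inputs $a,a'$ uniformly from level 0 and outputs $b,b'$ uniformly from level $d$.

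The only trek between $a$ and $b$ is the directed path whose node at level $l$ has the word $(b_1,\dots,b_l,a_{l+1},\dots,a_d)$. Fix a node $X$ at a level $l$ with $0<l<d$. Consider the lists for which all four paths pass through $X$, while $a_l\ne a'_l$ and $b_{l+1}\ne b'_{l+1}$. There are $2^{2l-1}2^{2(d-l)-1}$ of them, so they have probability $4^{-d-1}$. For each of them, $\{X^+\}$ is the only minimum cut for $(\{a,a'\},\{b,b'\})$. In particular, different nodes $X$ give disjoint sets of lists.

There are $(d-1)2^d$ such nodes. A set that contains at most half of them fails with probability at least $(d-1)2^{-d-3}$. Take the largest $d$ for which this exceeds $\varepsilon$. Then $2^d\ge d/(16\varepsilon)$, and so $d\ge\log_2(1/\varepsilon)-4$. The number of nodes required exceeds $(d-1)2^{d-1}\ge d(d-1)/(32\varepsilon)$. □

The independence in Theorem 2.5 cannot be dropped. If $G$ is a directed path, and $Y$ lies between $X$ and $W$, then only a set containing $Y$ explains $(\{X,Y\},\{Y,W\})$. So the theorem does not extend to rows and columns that share a randomly chosen variable. Fixed shared variables are covered, since any $\mu_i$ may be a point mass.

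## 3 Linear Structures with Few Factors

Now let $G$ carry a linear structural equation model with covariance matrix $\Sigma$. A constraint is *structural* if it holds for all values of the parameters. The link with Section 2 is the following theorem of Sullivant, Talaska, and Draisma (2010, Theorem 2.8).

**Theorem 3.1** *The rank of $\Sigma_{\mathbf I,\mathbf J}$ is at most $r_G(\mathbf I,\mathbf J)$ for all parameter values, with equality for generic parameter values.*

Their statement uses cuts without terminals. The minimum is the same, because a terminal in a cut can be replaced by its only neighbor.

A *factor model with correlated errors*, or simply a *factor model*, is a directed acyclic graph with three kinds of nodes.

1. The *indicators* are the measured variables. They have no children.
2. The *factors* are latent. They may be parents of indicators and of other factors.
3. A *link* is a latent node with no parents and exactly two children, each a factor or an indicator. It represents a correlation between the errors of those two children.

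We bound the number of factors and leave the number of links free, since even the pattern of vanishing correlations among the measured variables can be arbitrary.

The construction in the next lemma is a version of latent projection (Verma and Pearl 1990).

**Lemma 3.2** *For every set $\mathbf K$ of nodes of $G$, there is a factor model $H$ with $|\mathbf K|$ factors and the same measured variables such that, for all disjoint $\mathbf I,\mathbf J\subseteq\mathbf O$,*

$$r_H(\mathbf I,\mathbf J)\ge r_G(\mathbf I,\mathbf J),$$

*with equality exactly when $\mathbf K$ explains $(\mathbf I,\mathbf J)$.*

**Proof** Put $Z=\{X^-,X^+:X\in\mathbf K\}$. It suffices to construct $H$ with $r_H(\mathbf I,\mathbf J)=\kappa_Z(\mathbf I,\mathbf J)$.

Take a factor $X$ for each $X\in\mathbf K$ and an indicator $\bar X$ for each $X\in\mathbf O$. Every vertex of $D_Z$ is then $U^-$ or $U^+$ for a factor or indicator $U$. Draw $U\to W$ when $D_Z$ has the edge $U^+\to W^+$. Link distinct $U$ and $W$ when $D_Z$ has the edge $U^-\to W^+$. The resulting graph $H$ is acyclic, and its indicators have no children.

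The network $D_Z$ is unchanged when we reverse its edges and exchange the signs. So it has the edge $U^+\to W^+$ exactly when it has $W^-\to U^-$, and it has $U^-\to W^+$ exactly when it has $W^-\to U^+$. It has the edge $U^-\to U^+$ for every factor $U$, and it has no edge from a plus vertex to a minus vertex.

We compare families of disjoint paths from $\mathbf I$ to $\mathbf J$. Since these sets are disjoint, no such path in $D(H)$ contains both copies of an indicator. So deleting the terminals and the copies of links turns a family in $D(H)$ into a family in $D_Z$.

Conversely, take a family in $D_Z$. Suppose it uses both $U^-\to W^+$ and $W^-\to U^+$, with $U\ne W$. These edges lie on different paths, and $U$ and $W$ are factors, since $\mathbf I$ and $\mathbf J$ are disjoint. Replace the two edges by $U^-\to U^+$ and $W^-\to W^+$, exchanging the tails of the two paths. After all such replacements, each link corresponds to at most one edge in use. Routing that edge through the link gives a family of the same size in $D(H)$. Menger's theorem completes the proof. □

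Call a list *proper* if its $2k$ measured variables are distinct. Write $r_G(T)$ for the generic rank of the cross-covariance matrix between the first $k$ and the last $k$ variables of $T$. We take the constant $c$ in the definition of $q(k,\varepsilon)$ large enough for the following theorem as well.

**Theorem 3.3** *Let $k\ge2$ and $0<\varepsilon<1$. For every directed acyclic graph $G$, there is a factor model $H$ with the same measured variables and at most $q(k,\varepsilon)$ factors such that:*

1. *Every rank constraint between disjoint sets of measured variables that is structural in $H$ is structural in $G$.*
2. *$r_H(T)=r_G(T)$ for all but a proportion $\varepsilon$ of the proper lists $T$.*

**Proof** If $n\ge4k^2$, then at least half of all lists are proper. Apply Theorem 2.5 to a uniform random list, with $\varepsilon/2$ in place of $\varepsilon$, and then apply Lemma 3.2.

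If $n<4k^2$, remove vertices from $Z$ as in the proof of Theorem 2.5, but only those that are critical for no pair in the current network. This changes no value of $\kappa_Z$. When no more can be removed, Lemma 2.3 shows that at most $2n^2<32k^4$ remain. Again apply Lemma 3.2. □

For tetrads we obtain a density version of the theorem of Shafer, Kogan, and Spirtes. Let $\mathbf I$ and $\mathbf J$ be disjoint sets of measured variables. Call $(I_1,I_2,J_1,J_2)\in\mathbf I^2\times\mathbf J^2$ a *vanishing quadruple* if its members are distinct, its tetrad difference vanishes structurally, and none of the four correlations in that difference vanishes structurally.

**Corollary 3.4** *Suppose a proportion $\delta>0$ of $\mathbf I^2\times\mathbf J^2$ consists of vanishing quadruples. Then one node is a choke point for vanishing quadruples that make up a proportion at least $c''\delta^2/\log^2(2/\delta)$ of $\mathbf I^2\times\mathbf J^2$. Here $c''>0$ is an absolute constant, and the order of the bound is best possible.*

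**Proof** Apply Theorem 2.5 with $k=2$, $\varepsilon=\delta/2$, and the uniform distributions on $\mathbf I$ and $\mathbf J$. The vanishing quadruples that the resulting set $\mathbf K$ explains make up a proportion at least $\delta/2$. For each of them a minimum cut has one vertex. That vertex is not a terminal, because all four pairs are joined by treks. So each has a choke point in $\mathbf K$, and some node serves a proportion at least $\delta/(2q(2,\delta/2))$.

In the butterfly graph, $\delta\ge(d-1)2^{-d-2}$, while no node is a choke point for a proportion greater than $4^{-d}$. This matches the bound up to a constant factor. □

## 4 Application to Model Search

Suppose that a test of a proper list $T$ yields a loss $\ell(T,r)\in[0,1]$ for each possible rank $r\in\{0,\dots,k\}$. Put $\ell(T,r)=0$ when $T$ is not proper. The loss of a model is

$$\ell(G)=n^{-2k}\sum_{T\in\mathbf O^{2k}}\ell\big(T,r_G(T)\big).$$

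For example, take $k=2$, and let the loss be 1 when the model and the test disagree about whether the tetrad difference vanishes. Then $\ell(G)$ is the normalized Hamming distance between the constraints entailed and the constraints accepted. Losses based on significance levels are equally allowed.

Let $\ell^*$ be the infimum of $\ell(G)$ over all directed acyclic graphs with measured nodes $\mathbf O$. Theorem 3.3 reduces the search for this infimum to factor models of bounded size. We must still choose the parents of $n$ indicators and the presence of about $n^2/2$ links. For this we adapt the exhaustive sampling method of Goldreich, Goldwasser, and Ron (1998) and Arora, Karger, and Karpinski (1999). Related estimation results, for colourings of hypergraphs, are due to Karpinski and Markó (2015).

A *labelling of level $d$* assigns a string of $b\ge1$ bits to each subset of $\mathbf O$ with at most $d$ members, including the empty set. A *problem of level $d$* assigns a cost $f(T,x)\in[0,1]$ to each list $T$ and labelling $x$. The cost depends on $x$ only through the labels of subsets of $T$, and it is zero when $T$ is not proper. We write $f(x)$ for the average of $f(T,x)$ over all lists.

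**Lemma 4.1** *Consider a problem of level $d\in\{1,2\}$, and let $0<\eta<1$. There is a randomly chosen map $y\mapsto x(y)$, from labellings of level $d-1$ with $b'$ bits to labellings of level $d$, such that:*

1. *$E\min_y f(x(y))\le\min_x f(x)+\eta$.*
2. *The label that $x(y)$ gives to a set $e$ is computed from the labels that $y$ gives to subsets of $e$. The computation uses at most $2^bN$ evaluations of $f$, on at most $N$ lists that do not depend on $y$.*

*The numbers $b'$ and $N$ are bounded by a polynomial in $k$, $b$, and $1/\eta$.*

**Proof** Put $M=\binom{2k}{d}$, $R=\lceil3M^2/\eta\rceil$, and $N=\lceil16M^2b/\eta^2\rceil$. Give each $d$-element subset of $\mathbf O$ one of $R$ colours, independently and uniformly. For each colour, draw $N$ independent *anchors*. An anchor $U$ is a uniform random list together with a uniform random sequence of $d$ distinct positions. For a $d$-element set $e$, let $U[e]$ be the list obtained by writing the members of $e$, in a fixed order, into those positions.

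If a function $G_0(T,e)$ vanishes when $T$ is not proper, then for a uniform list $T$,

$$E_T\sum_{e\subseteq T,\ |e|=d}G_0(T,e)=\frac{M\,d!}{n^d}\sum_{|e|=d}E_U\,G_0(U[e],e). \tag{3}$$

The weights on the right add to at most $M$.

Let $x^0$ be an optimal labelling. Write $x[e\to\lambda]$ for $x$ with the label of $e$ changed to $\lambda$. For $s=1,\dots,R$, obtain $x^s$ from $x^{s-1}$ by relabelling all the sets of colour $s$ at once. The set $e$ receives the first label $\lambda_e$ that minimizes the average of

$$f\big(U[e],\,x^{s-1}[e\to\lambda]\big) \tag{4}$$

over the anchors $U$ of colour $s$.

These anchors are independent of the colouring and of $x^{s-1}$. Let $\phi_e(\lambda)$ be the expectation of (4) over a fresh anchor. By Hoeffding's lemma, the expected largest deviation of $2^b$ averages of $N$ independent $[0,1]$-valued terms from their means is at most

$$\sqrt{\ln(2^{b+1})/(2N)}\le\sqrt{b/N}. \tag{5}$$

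So $\phi_e(\lambda_e)$ exceeds the value of $\phi_e$ at the old label by at most $2\sqrt{b/N}$ in expectation. Apply (3) in each round to the changes in cost caused by relabelling the sets of that colour one at a time. Over all the rounds, the sum of these separate changes has expectation at most $2M\sqrt{b/N}\le\eta/2$.

Now suppose a proper list contains $m$ sets of colour $s$. If $m\le1$, its actual change in cost in round $s$ equals the sum of the separate changes. Otherwise the two differ by at most $m+1\le3\binom m2$. The expected number of pairs of sets of the same colour in a proper list is $\binom M2/R$. So these differences contribute at most $3\binom M2/R\le\eta/2$ in expectation. Hence $Ef(x^R)\le f(x^0)+\eta$.

It remains to encode $x^R$ at level $d-1$. To evaluate (4) for a proper list $U[e]$, we need the labels under $x^{s-1}$ of its subsets of size at most $d$, other than $e$. Each is the union of a proper subset $e'$ of $e$ and some members of $U$. So for $|e'|<d$, let the label $y(e')$ record

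- the label of $e'$ under $x^0$, and
- the label of $e'\cup\{U_i:i\in P\}$ under $x^{s-1}$, for each colour $s$, each anchor $U$ of that colour, and each set $P$ of at most $d-|e'|$ positions.

This takes at most $b'=b(1+RN(2k+1)^2)$ bits. For an arbitrary $y$ of this format, define $x(y)$ as follows. Read the labels of sets smaller than $d$ from the first record. Label each $d$-element set by minimizing the average of (4), taking the other labels needed from the remaining records. This defines a labelling whether or not the records are consistent with each other, and it satisfies Statement 2. For the true records it gives $x^R$, which proves Statement 1. □

In the next theorem, a test of one list and an arithmetic operation on losses each count as one step.

**Theorem 4.2** *There are a polynomial $p$ and a randomized algorithm with the following properties, for all $k\ge2$, $0<\varepsilon<1$, and losses $\ell(T,r)\in[0,1]$ as above.*

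1. *After testing at most $p(k/\varepsilon)$ lists, it returns an estimate $\hat\ell$ with $E|\hat\ell-\ell^*|\le\varepsilon$.*
2. *After testing at most $p(k/\varepsilon)\,n^2$ lists, and in time at most $2^{p(k/\varepsilon)}n^2$, it returns a factor model $H$ with at most $q(k,\varepsilon/5)$ factors and $E\,\ell(H)\le\ell^*+\varepsilon$.*

**Proof** Put $\eta=\varepsilon/5$ and $q=q(k,\eta)$. By Theorem 3.3, the best factor model with $q$ factors has loss at most $\ell^*+\eta$. We may add isolated factors to reach this number.

Number the factors so that their edges go from lower to higher numbers. A factor model is then described by a labelling of level 2 with $b=2q^2$ bits, unused bits being ignored. The label of the empty set gives the edges and links among the factors. The label of $\{X\}$ gives the factors that are parents of $X$ and those that are linked to $X$. The label of $\{X,Y\}$ says whether $X$ and $Y$ are linked. Every labelling describes a factor model.

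For a proper list $T$, the rank $r_H(T)$ depends only on the labels of subsets of $T$. Indeed, indicators outside $T$ lie on no trek between members of $T$. A link to such an indicator provides only a detour from some $U^-$ to $U^+$, and the direct edge can be used instead. The rank is found by a maximum flow computation of size polynomial in $k$ and $q$. Thus $f(T,x)=\ell(T,r_H(T))$ is a problem of level 2.

Apply Lemma 4.1. By its second statement, $f(T,x(y))$ is a problem of level 1. Apply the lemma again, with fresh random choices. We obtain a problem of level 0, which is a set of $2^{b''}$ candidate models, with $b''$ polynomial in $k/\varepsilon$. The least loss among the candidates is at least $\ell^*$, and its expectation is at most $\ell^*+3\eta$.

Evaluating all the candidates on one list takes time $2^{\mathrm{poly}(k/\varepsilon)}$. It requires tests of only polynomially many lists, because the lists consulted do not depend on the candidate. The colours in Lemma 4.1 are drawn when they are first needed.

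Draw $\lceil b''/\eta^2\rceil$ uniform lists, choose the candidate with the least average cost on them, and let $\hat\ell$ be that average. By (5), the expected largest error of these averages is at most $\eta$. So $E|\hat\ell-\ell^*|\le4\eta$, and the chosen candidate has expected loss at most $\ell^*+5\eta$.

Finally, compute the $1+n+\binom n2$ labels of the chosen candidate. Each takes polynomially many tests and time $2^{\mathrm{poly}(k/\varepsilon)}$. □

Thus the best fit attainable by any acyclic linear model can be estimated from a number of tests that does not depend on $n$. When the data do come from such a model, a good fit also gives approximately correct constraints. For functions $r$ and $r'$ on proper lists, let $\Delta(r,r')$ be $n^{-2k}$ times the number of proper lists on which they differ.

**Corollary 4.3** *Suppose the data come from an acyclic model $G$, and tests give ranks $\hat r(T)$ with $E\,\Delta(\hat r,r_G)\le\alpha$. Run the algorithm with loss 1 for $r\ne\hat r(T)$ and 0 otherwise. Then its output satisfies*

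$$E\,\Delta(r_H,r_G)\le2\alpha+\varepsilon .$$

**Proof** Given the data, $\ell^*\le\Delta(\hat r,r_G)$. Hence $E\,\Delta(r_H,\hat r)\le\alpha+\varepsilon$, and the triangle inequality gives the result. □

The tests may be dependent, and only their average error rate matters. So no correction for multiple testing is needed, and a small proportion of accidental constraints does little harm.

For example, suppose the measured variables have mean 0, variance 1, and fourth moments at most $m_4$. Fix $\gamma>0$, and let $\beta$ be the proportion of proper lists whose cross-covariance matrix has fewer than $r_G(T)$ singular values of size at least $\gamma$. From $\nu$ independent observations, form the matrix of average cross-products, and let $\hat r(T)$ count its singular values of size at least $\gamma/2$. The expected squared Frobenius error of this matrix is at most $k^2m_4/\nu$. By the inequalities of Markov and Weyl, we may take

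$$\alpha=\beta+\frac{4k^2m_4}{\nu\gamma^2}.$$

For given $\beta$ and $\gamma$, the sample size needed depends neither on the number of measured variables nor on the number of latent ones.

## References

[1] Arora, S., D. Karger, and M. Karpinski (1999). "Polynomial time approximation schemes for dense instances of NP-hard problems". *Journal of Computer and System Sciences* **58**, 193-210.

[2] Clarkson, K. and P. Shor (1989). "Applications of random sampling in computational geometry, II". *Discrete and Computational Geometry* **4**, 387-421.

[3] Dai, H., I. Albrecht, P. Spirtes, and K. Zhang (2026). "Distributional equivalence in linear non-Gaussian latent-variable cyclic causal models: characterization and learning". arXiv:2603.04780.

[4] Dong, X., B. Huang, I. Ng, et al. (2024). "A versatile causal discovery framework to allow causally-related hidden variables". *International Conference on Learning Representations*.

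[5] Goldreich, O., S. Goldwasser, and D. Ron (1998). "Property testing and its connection to learning and approximation". *Journal of the ACM* **45**, 653-750.

[6] He, Z., J. Li, and M. Wahlström (2021). "Near-linear-time, optimal vertex cut sparsifiers in directed acyclic graphs". *29th European Symposium on Algorithms*.

[7] Huang, B., C. Low, F. Xie, C. Glymour, and K. Zhang (2022). "Latent hierarchical causal structure discovery with rank constraints". *Advances in Neural Information Processing Systems* **35**.

[8] Karpinski, M. and R. Markó (2015). "Explicit bounds for nondeterministically testable hypergraph parameters". Preprint.

[9] Kratsch, S. and M. Wahlström (2020). "Representative sets and irrelevant vertices: new tools for kernelization". *Journal of the ACM* **67**(3), article 16.

[10] Li, C. T. and A. El Gamal (2018). "Strong functional representation lemma and applications to coding theorems". *IEEE Transactions on Information Theory* **64**, 6967-6978.

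[11] Lindström, B. (1973). "On the vector representations of induced matroids". *Bulletin of the London Mathematical Society* **5**, 85-90.

[12] Shafer, G., A. Kogan, and P. Spirtes (1993). *Generalization of the Tetrad Representation Theorem*. DIMACS Technical Report 93-68.

[13] Silva, R., R. Scheines, C. Glymour, and P. Spirtes (2006). "Learning the structure of linear latent variable models". *Journal of Machine Learning Research* **7**, 191-246.

[14] Spearman, C. (1904). "General intelligence objectively determined and measured". *American Journal of Psychology* **15**, 201-293.

[15] Spirtes, P., C. Glymour, and R. Scheines (1993). *Causation, Prediction, and Search*. Springer-Verlag, New York.

[16] Sullivant, S., K. Talaska, and J. Draisma (2010). "Trek separation for Gaussian graphical models". *Annals of Statistics* **38**, 1665-1685.

[17] Verma, T. and J. Pearl (1990). "Equivalence and synthesis of causal models". *Sixth Conference on Uncertainty in Artificial Intelligence*.
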